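# Boundary Pruning: Near-Logarithmic Nadir Objective Vector Estimation for Randomly Perturbed Black-Box Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the nadir objective vector before searching for the Pareto front makes sense only if the vector is much cheaper than the front. We prove that it is, in two models of randomly perturbed black-box problems with $n$ variables and $m\ge2$ objectives. No convexity or bound on trade-offs is assumed. If the objectives have at least $40m(n+3)$ bounded derivatives and receive an arbitrarily small random polynomial perturbation, $O(\log\log(1/\varepsilon))$ evaluations certify the nadir objective vector to accuracy $\varepsilon$, at any fixed confidence. If they are $H$-Hölder, $0<H<1$, and receive a Gaussian perturbation of fractional Brownian type, $\log(1/\varepsilon)(\log\log(1/\varepsilon))^{O(1)}$ evaluations suffice. On the cube, the second bound is optimal up to its double-logarithmic factor, and approximating the front in that model takes $\varepsilon^{-\Omega(1)}$ evaluations. The results concern the perturbed problem. They assume exact evaluations and known regularity constants, count only evaluations, and hold $n$, $m$ and the perturbation size fixed. Intermediate smoothness remains open.

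## 1 Introduction

Consider the multi-objective optimization problem (MOP)

$$\min\ f(x)=(f_1(x),\dots,f_m(x)),\qquad x\in\Omega, \tag{1}$$

where $m\ge2$ and $\Omega\subset[0,1]^n$ is a known nonempty compact set. The map $f$ is continuous on $[0,1]^n$. An algorithm learns about it only through evaluations, each returning $f(x)$ exactly.

Throughout, $|\cdot|$ is the maximum norm and $B(x,r)$ is its closed ball. Vector inequalities hold in every component, and a scalar added to a vector is added to every component.

**Definition 1.** *A point $x\in\Omega$ is **Pareto-optimal** if no $y\in\Omega$ has $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is **weakly Pareto-optimal** if no $y\in\Omega$ has $f(y)<f(x)$. The Pareto-optimal points form the set $PS$, and $PF=f(PS)$ is the **Pareto front**.*

**Definition 2.** *The **nadir objective vector** has components $z_i^{nad}=\sup_{x\in PS}f_i(x)$.*

**Definition 3.** *For $Y\subset\mathbb R^m$, let $d_Y(z)=\inf_{y\in Y}\max_j(y_j-z_j)$. The set $Y$ is an **$\varepsilon$-approximation of the $PF$** if $|d_Y-d_{PF}|\le\varepsilon$ everywhere. It need not consist of evaluated or attainable vectors.*

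The nadir objective vector is used to normalize objectives and to show decision-makers the range of their options. Zheng and Wang [1] estimate it by boundary decomposition (BDNE). Their lower level solves a scalarization that gives one objective zero weight, and their upper level maximizes that objective over the resulting solutions. Their guarantee requires bounded trade-offs at the maximizers and exact solutions at both levels. It gives no bound on the number of evaluations.

There are two obstacles to such a bound. First, the nadir objective vector is discontinuous in $f$, and no finite budget suffices in the worst case (Proposition 1). Second, for $m\ge3$, the upper level searches the entire front of $m-1$ objectives, which can itself be expensive to approximate.

We show that a small random perturbation removes both obstacles. The contributions are as follows.

- **An enclosure without a trade-off parameter.** Boundary pruning maintains lower and upper bounds on each nadir value. It refines only upper-level candidates and the points that might dominate them.
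- **Smooth problems.** With $40m(n+3)$ bounded derivatives and a random polynomial perturbation, it needs $O(\log\log(1/\varepsilon))$ evaluations at fixed confidence. Its enclosures are valid for every realization (Theorem 1).
- **Rough problems.** With Hölder objectives and a perturbation of fractional Brownian type, it needs $(\log(1/\varepsilon))^{1+o(1)}$ evaluations at fixed confidence. For fixed $n$ and $H$, the bound is polynomial in $m$ (Theorem 2).
- **Separation from the front.** In the rough model on the cube, every algorithm needs order $\log(1/\varepsilon)$ evaluations for a nadir value and a power of $1/\varepsilon$ for the $PF$ (Theorem 3).

## 2 Related Works

**Exact Method.** Ehrgott and Tenfelde-Podehl [3] obtain nadir values from subproblems with $m-1$ objectives. Kirlik and Sayın [4] give a bilevel search for discrete problems, and boundary decomposition also has an exact discrete version [2]. Lemma 1 is a version of these characterizations with tolerances. These methods call an exact solver, which black-box problems do not provide.

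**Heuristic Method.** Black-box estimators use evolutionary search [1, 5] or Gaussian process surrogates [6, 7]. We know of no earlier polylogarithmic evaluation bound for the nadir objective vector in the models studied here. Pareto active learning [8, 9] has guarantees for approximating the whole front. We borrow its practice of discarding regions by confidence boxes. An approximation of the front does not in general determine the nadir objective vector.

**Average-Case Analysis.** A single Brownian path can be optimized with $O(\log^2(1/\varepsilon))$ evaluations [10]. See [11] for an earlier adaptive method and [12] for a lower bound. The analysis in [11] already controls increments in terms of the number of evaluations, as we do. Double-logarithmic average cost is known for finding zeros of smooth functions [13]. Pareto-optimal points of a planar Brownian path are related to its cone points, whose dimension was found by Evans [14].

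Our setting is smoothed analysis [15]. The rough case builds on isolation arguments [16, 17], and the smooth case on polynomial perturbation arguments [18]. The main new step is to isolate a candidate together with its rivals. Those rivals need not be near-optimal for any individual objective.

## 3 Methodology

We treat $z_m^{nad}$. The whole vector follows from $m$ runs and a union bound. Write $u=(f_1,\dots,f_{m-1})$ and $s=f_m$. All proofs are in Appendix A.

### 3.1 Boundary Subproblem

For a reference point $z$, let

$$T(y\mid z)=\max_{j<m}\,(u_j(y)-z_j),\qquad G(x)=-\min_{y\in\Omega}T(y\mid u(x))\ge0. \tag{2}$$

This variant of the boundary subproblem of [1] moves the reference point instead of the weights and uses no cone transformation. We have $G(x)=0$ exactly when $x$ is weakly Pareto-optimal for $u$. For $\theta\ge0$, define

$$v_\theta(x)=\min\{s(y):y\in\Omega,\ u(y)\le u(x)+\theta\},$$

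$$V(\theta)=\sup_{x\in\Omega}v_\theta(x),\qquad S(\theta)=\max\{s(x):x\in\Omega,\ G(x)\le\theta\}.$$

**Lemma 1.** *We have $V(\theta)\le V(0)=z_m^{nad}\le S(0)\le S(\theta)$. The supremum defining $V(\theta)$ can be restricted to $\{G=0\}$.*

The points still relevant at tolerance $\theta$ are the candidates $U(\theta)$ and their rivals $A(\theta)$:

$$U(\theta)=\{x\in\Omega:G(x)\le\theta,\ s(x)\ge V(\theta)-\theta\},$$

$$A(\theta)=\{y\in\Omega:u(y)\le u(x)+\theta\text{ for some }x\in U(\theta)\}.$$

### 3.2 Nadir Objective Vector Estimation via Bilevel Pruning

Let $r_l=2^{-l}$. The cells of level $l$ form the dyadic partition of $[0,1]^n$ into cubes of side $r_l$.

---

**Algorithm 1** Boundary pruning

**Input:** levels $l_0<l_1<\cdots$ and error bounds $\eta_0,\eta_1,\dots$

Set $U=A=\Omega$ and $\underline z=-\infty$. In round $k=0,1,\dots$, with $\eta=\eta_k$:

1. Evaluate $f$ in each cell of level $l_k$ that meets $A$, and build a surrogate $(\hat u,\hat s)$ there.
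2. Set $\underline z\leftarrow\max\big\{\underline z,\ \sup_{x\in U}\inf\{\hat s(y):y\in A,\ \hat u(y)\le\hat u(x)+2\eta\}-\eta\big\}$.
3. Delete $x$ from $U$ if $\hat s(x)<\underline z-\eta$, or if some $y\in A$ has $\hat u(y)<\hat u(x)-2\eta$.
4. Keep $y$ in $A$ only if $\hat u(y)\le\hat u(x)+2\eta$ for some $x\in U$.
5. Report $[\underline z,\overline z]$, where $\overline z=\sup_U\hat s+\eta$.

---

**Lemma 2.** *Suppose that in every round so far, the surrogate was within that round's error bound of $f$ on $A$. After round $k$, with $\theta=4\eta_k$,*

$$\underline z\le z_m^{nad}\le\overline z,\qquad \overline z-\underline z\le S(\theta)-V(\theta)+\theta,\qquad U\subset U(\theta),\qquad A\subset A(\theta).$$

It remains to show that the gap $S(\theta)-V(\theta)$ closes and that $A(\theta)$ meets few cells.

### 3.3 Guarantees for Black-Box Problems

In both models,

$$f=g+\sigma Z,\qquad 0<\sigma\le L,$$

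where $g$ is arbitrary and unknown, but fixed before $Z$ is drawn. The algorithm knows the model parameters. The perturbation is part of the problem, so repeated evaluations agree.

**Smooth Model.** Fix an integer $\nu\ge40m(n+3)$. Each $g_j$ is $C^\nu$, with all partial derivatives of orders $0,\dots,\nu$ bounded by $L$. Let

$$Z_j(x)=\sum_{i=1}^n\sum_{e=0}^{2m}\gamma_{jie}x_i^e,$$

with independent coefficients uniform on $[-1,1]$. Evaluations are allowed anywhere in the cube.

Take $l_k=2^k$, and use tensor-product polynomial interpolation at $\nu^n$ equispaced nodes per cell. This reproduces $Z$ exactly. The error is therefore always at most $\eta_k=C(n,\nu)Lr_{l_k}^\nu$.

**Theorem 1.** *In the smooth model, every reported interval contains $z_m^{nad}$. There is $C=C(n,m,\nu,L,\sigma)$ such that, for each $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $\varepsilon\in(0,1/4]$, an interval of length at most $\varepsilon$ is reported within*

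$$C\delta^{-2n}+(6m\nu)^n\log_2\log_2(1/\varepsilon)$$

*evaluations.*

The proof shows that, eventually, the candidates form one tiny cluster and their rivals form boundedly many. A bounded number of evaluations then squares the error bound.

**Rough Model.** Fix $H\in(0,1)$ and assume $|g(x)-g(y)|\le L|x-y|^H$. Fix a smooth radial function $\psi\ge0$ with integral one, supported in the Euclidean unit ball. With $W$ an $\mathbb R^m$-valued standard white noise, let

$$Z(x)=\int_0^1\!\!\int_{\mathbb R^n}\psi\Big(\frac{x-y}{a}\Big)a^{H-(n+1)/2}\,W(dy\,da). \tag{3}$$

This is the standard multiscale construction of fractional Brownian motion with scales above one removed. Restoring those scales and anchoring at the origin adds an independent smooth field and a constant vector.

Fix a representative in $Q\cap\Omega$ for each cell $Q$ meeting $\Omega$, and let $P_l$ be the representatives of level $l$. Take $l_k=k$, and use the value at the representative as the surrogate on each cell. Only feasible points are evaluated, and Steps 2–5 reduce to pairwise comparisons of cells.

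**Theorem 2.** *In the rough model, let $0<\varepsilon\le L$, $0<\delta\le1/2$ and $\Lambda=\log\frac{mL^2}{\sigma\varepsilon\delta}$. With the parameters in Appendix A.6, Algorithm 1 uses at most*

$$\frac{C\Lambda}{\delta}\left(\frac{mL}{\sigma}\log\frac{mL\Lambda}{\sigma\delta}\right)^{3n/H}$$

*evaluations, where $C=C(n,H,\psi)$. With probability at least $1-\delta$, it reports an interval of length at most $\varepsilon$ containing $z_m^{nad}$.*

The proof considers a candidate and one of its rivals. A small shift of the noise places a uniquely defined leader near the candidate and a uniquely defined runner-up near the rival. The shift changes probabilities by a bounded factor, so few such pairs exist in expectation.

## 4 Lower Bounds

Here $\Omega=[0,1]^n$. Algorithms may be adaptive and randomized, and have a fixed evaluation budget.

**Proposition 1.** *Consider algorithms that succeed with probability at least $3/4$ for every $g$ allowed in the smooth model.*

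*(a) If $\sigma=0$, no finite budget suffices to estimate $z_m^{nad}$ within $L/5$.*

*(b) If $\sigma/L$ and $\varepsilon/L$ are small enough, an $\varepsilon$-approximation of the $PF$ requires $c(L/\varepsilon)^{1/\nu}$ evaluations, where $c=c(\nu)>0$.*

**Theorem 3.** *Fix the parameters of the rough model. There is $c>0$ such that the following probabilities tend to zero as $\varepsilon\to0$, uniformly over $g$ and over algorithms, even those that know $g$:*

*(a) the probability of estimating $z_m^{nad}$ within $\varepsilon$ using at most $c\log(1/\varepsilon)$ evaluations;*

*(b) the probability of returning an $\varepsilon$-approximation of the $PF$ using at most $\varepsilon^{-c}$ evaluations.*

Thus Theorem 2 is optimal in $\varepsilon$ up to a power of $\log\log(1/\varepsilon)$. For $m\ge3$, part (b) also applies to $u$. Boundary pruning therefore maximizes $s$ over the Pareto set of $u$ with far fewer evaluations than approximating the front of $u$ would require.

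## 5 Conclusion, Limitation, and Future Work

**Conclusion.** In two perturbation models, the nadir objective vector can be computed with at most nearly logarithmically many evaluations and no bound on trade-offs. The $PF$ can require polynomially many.

**Limitation and Future Work.** The perturbed and unperturbed problems may have very different nadir objective vectors. The bounds are exponential in $n$, and their constants have not been optimized. In the smooth model, we do not count the work of optimizing over the surrogates. Perturbations that are differentiable but of low smoothness, such as Matérn-$5/2$ fields, are covered by neither theorem. Whether they also permit polylogarithmic cost is open.

## A Proofs

The positive constants $C,c$ may change between occurrences. They never depend on $g$, $\Omega$, $\varepsilon$ or $\delta$.

### A.1 Proof of Lemma 1

If $x\in PS$, then $v_0(x)=s(x)$. For arbitrary $x$, choose among the minimizers defining $v_0(x)$ one with the smallest $\sum_ju_j$. It is Pareto-optimal. Hence $V(0)=z_m^{nad}$.

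Minimizing $\sum_ju_j$ over $\{y:u(y)\le u(x)\}$ gives $x^\circ$ with $G(x^\circ)=0$ and $v_\theta(x)\le v_\theta(x^\circ)\le s(x^\circ)$. This proves the restriction and $V(0)\le S(0)$. The other inequalities follow from monotonicity in $\theta$. ∎

### A.2 Proof of Lemma 2

Three invariants hold initially:

1. $A$ contains every $y$ with $u(y)\le u(x)$ for some $x\in U$.
2. $\underline z\le z_m^{nad}$.
3. $U$ contains every $x$ with $G(x)=0$ and $s(x)\ge\underline z$.

For $x\in U$, the minimizer defining $v_0(x)$ is admitted in Step 2 by invariant 1. Hence invariant 2 persists. A point described in invariant 3 fails both deletion tests, so that invariant persists. Step 4 retains every point required by invariant 1. A maximizer defining $S(0)$ is never deleted, which gives $\overline z\ge S(0)\ge z_m^{nad}$.

Now let $G(x)=0$. If $x$ was deleted earlier, then $v_\theta(x)\le s(x)<\underline z$. Otherwise, each $y$ admitted for $x$ in Step 2 has $u(y)\le u(x)+4\eta$, and so $\hat s(y)-\eta\ge v_\theta(x)-2\eta$. By Lemma 1,

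$$\underline z\ge V(\theta)-2\eta.$$

A survivor $x$ of Step 3 thus has $s(x)\ge\underline z-2\eta\ge V(\theta)-\theta$. It also has $G(x)\le\theta$, since a point with $u(y)<u(x)-4\eta$ would belong to $A$ and cause its deletion. Therefore $U\subset U(\theta)$ and $\overline z\le S(\theta)+2\eta$. Step 4 gives $A\subset A(\theta)$. ∎

### A.3 Properties of the Rough Field

We use three standard Gaussian facts [19].

- **Fernique's theorem.** An almost surely finite measurable seminorm of a Gaussian field has sub-Gaussian tails.
- **Concentration.** If such a seminorm changes by at most $b\|w\|_2$ when $W$ is shifted by $w\in L^2$, it exceeds its mean by $t$ with probability at most $2e^{-ct^2/b^2}$.
- **The Cameron–Martin formula.** We have $\Pr(W\in E+w)=\mathbb E[1_E\,e^{-W(w)-\|w\|_2^2/2}]$. Consequently, if the shift maps $E$ into $E'$, then

$$\Pr\big(E\cap\{W(w)\le a\}\big)\le e^{a+\|w\|_2^2/2}\Pr(E'). \tag{4}$$

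Let $Z^l$ be the part of (3) with $a\in(r_{l+1},r_l]$, and let $Z^{\ge l}=\sum_{j\ge l}Z^j$. Each $Z^l$ is smooth. Each component of $Z(x)-Z(y)$ has variance at most $C|x-y|^{2H}$. By Kolmogorov's criterion, $Z$ has a version whose $H/2$-Hölder constant on any bounded set is integrable.

**Bumps.** Let $Q$ be the level-$l$ cell containing $x$. Set

$$\Pi=\{y:\operatorname{dist}(y,Q)\le2r_l\}\times(r_{l+1},r_l],\qquad \xi_{x,l}=W(\Pi)/\sqrt{\operatorname{vol}\Pi}.$$

The vector $\xi_{x,l}$ is standard Gaussian. Projecting the kernel of (3) onto $1_\Pi$ gives

$$Z=\kappa r_l^H\,\xi_{x,l}\,\varphi_{x,l}+Z', \tag{5}$$

where $\kappa=\kappa(n,H)>0$ and $Z'$ is independent of $\xi_{x,l}$. Since $\psi\ge0$ has integral one and support in the unit ball,

$$0\le\varphi_{x,l}\le1,\qquad \varphi_{x,l}=1\text{ on }B(x,r_l),\qquad \varphi_{x,l}=0\text{ outside }B(x,4r_l).$$

Bumps at different levels have independent coefficients. Adding $b\varphi_{x,l}$ to one objective is a white-noise shift of norm $|b|/(\sigma\kappa r_l^H)$.

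**Local sizes.** Let $Q^+$ be the $4r_l$-neighborhood of $Q$, and put

$$Y_Q=\max\Big\{|\xi_{x,l}|,\ r_l^{-H}\sup_{Q^+}|Z^{\ge l}|,\ r_l^{1-H}\operatorname{Lip}(Z^l|_{Q^+})\Big\}.$$

By scaling and Fernique's theorem, $\Pr(Y_Q>t)\le Cme^{-ct^2}$. The variable $Y_Q$ uses only noise with $a\le r_l$ within distance $5r_l$ of $Q$. It is therefore independent of the values of $f$ farther than $6r_l$ from $Q$.

If $Q_j$ is the level-$j$ cell containing $x$, summing over layers gives

$$\omega_l(x):=r_l^{-H}\sup_{y\in B(x,4r_l)}|Z(y)-Z(x)|\le2Y_{Q_l}+4\sum_{j<l}2^{-(1-H)(l-j)}Y_{Q_j}. \tag{6}$$

In particular, $\omega_l(x)\le C_0\max_{j\le l}Y_{Q_j}$ with $C_0=C_0(H)$.

### A.4 The Gap in Both Models

**Lemma 3.** *Let $\rho=r_l$. Put $\beta=2$ in the smooth model and $\beta=H$ in the rough model. Except with probability $C\sqrt m\,\theta\rho^{-n-\beta}/\sigma$,*

$$S(\theta)-V(\theta)\le\sup_{|x-y|\le5n\rho}|s(x)-s(y)|. \tag{7}$$

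*In the rough model, $C$ does not depend on $m$.*

*Proof.* For a level-$l$ cell $Q$ meeting $\Omega$, with center $x_Q$, let

$$\Gamma_Q=\sup_{x\in Q\cap\Omega}\ \inf_{y\in\Omega\setminus B(x_Q,4n\rho)}T(y\mid u(x)),$$

where $\inf\emptyset=+\infty$. If $Q$ contains a maximizer defining $S(\theta)$, then $\Gamma_Q\ge-\theta$. If moreover $\Gamma_Q>\theta$, there is $x\in Q\cap\Omega$ for which all points admitted in $v_\theta(x)$ lie in $B(x_Q,4n\rho)$. Then (7) holds. Failure therefore requires $|\Gamma_Q|\le\theta$ for one of at most $\rho^{-n}$ cells.

In the rough model, adding $b\varphi_{x_Q,l}$ to every component of $u$ changes $\Gamma_Q$ by $-b$. Condition on the noise orthogonal to this shift. By (5), $\Pr(|\Gamma_Q|\le\theta)\le C\sqrt m\,\theta/(\sigma\rho^H)$.

In the smooth model, adding $b\|\cdot-x_Q\|_2^2$ to every component of $u$, with $b>0$, increases $\Gamma_Q$ by at least $b\rho^2$. Fubini's theorem along this direction of coefficient space gives $\Pr(|\Gamma_Q|\le\theta)\le C\theta/(\sigma\rho^2)$. Sum over cells. ∎

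Taking $\theta=0$ and $\rho\to0$ shows that $z_m^{nad}=S(0)$ almost surely.

### A.5 Proof of Theorem 1

Constants here may depend on $n,m,\nu,L,\sigma$. Every realization of $f$ is bounded and Lipschitz with such a constant.

**Lemma 4.** *Let $h$ be $u$ or $-s$, with $k$ components. Let $\Omega'\subset[0,1]^n$ be a compact set independent of the coefficients of $h$, and let $0<\tau,\rho\le1$. Except with probability $C(\tau\rho^{-3(2k-1)})^k$, the following holds. For every $z\in h(\Omega')$ such that no $y\in\Omega'$ has $h(y)<z-\tau$, no coordinate projection of*

$$\{y\in\Omega':h(y)\le z+\tau\}$$

*contains $2k$ points at mutual distances at least $\rho$.*

*Proof.* Condition on $\Omega'$, put $K=2k$, and fix a coordinate $i$. Suppose the conclusion fails for it. Round $z$ to a point $z'$ of a grid of mesh $\tau$. There are at most $C\tau^{-k}$ choices. Round the $K$ projected points to $t_1,\dots,t_K$ on a grid of mesh $\rho'=c\rho^{K-1}$, with $c$ small. They remain $\rho/2$-separated, and there are at most $C\rho^{-K(K-1)}$ choices. The numbers

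$$F_a=\min\{\max_j(h_j(y)-z'_j):y\in\Omega',\ |y_i-t_a|\le\rho'\}$$

then satisfy $|F|\le2\tau$.

Fix these choices. Add the same polynomial $\pi(y_i)$ of degree less than $K$ to every component of $h$, and parametrize it by $b_a=\pi(t_a)$. Lagrange's formula gives

$$|\pi(t)-b_a|\le C\rho^{-(K-1)}\rho'|b|\le|b|/2\qquad\text{when }|t-t_a|\le\rho'.$$

Consequently $|F(b)-F(b')-(b-b')|\le|b-b'|/2$. The set of $b$ with $|F(b)|\le2\tau$ thus has diameter at most $8\tau$.

The Vandermonde determinant of the $t_a$ has absolute value at least $(\rho/2)^{K(K-1)/2}$. In monomial coefficients, this set therefore has volume at most $C\tau^K\rho^{-K(K-1)/2}$. Fubini's theorem gives the same bound on its probability, up to a constant. Summing over the choices gives $C\tau^{K-k}\rho^{-3K(K-1)/2}$, as claimed. ∎

Consider a round with cell side $r$, so that $\theta=4\eta\le Cr^\nu$. We apply the lemmas in three steps.

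1. Apply Lemma 3 with $\rho=r^{40m}$. Since $\nu\ge40m(n+3)$, we obtain $S(\theta)-V(\theta)+\theta\le Cr^{40m}$, except with probability $Cr^{40m}$.
2. Apply Lemma 4 with $h=-s$, $\Omega'=\{G\le\theta\}$, $z=-S(\theta)$, $\tau=Cr^{40m}$ and $\rho=r^{12m}$. The set $\Omega'$ depends only on $u$. Except with further probability $Cr^{4m}$, the set $U(\theta)$ has diameter at most $r^{12m}$.
3. Choose $x\in U(\theta)$. Every $y\in A(\theta)$ now has $u(y)\le u(x)+Cr^{12m}$. Apply Lemma 4 with $h=u$, $\Omega'=\Omega$, $z=u(x)$, $\tau=Cr^{12m}$ and $\rho=r^2$. Except with further probability $Cr^{18(m-1)}$, each coordinate projection of $A(\theta)$ lies within $r^2$ of fewer than $2m$ points.

Hence, for some $C'\ge1$, the following holds except with probability $C'r$. The reported interval has length at most $C'r^{40m}$, and $A$ meets at most $(6m)^n$ cells of side $r^2$. Enlarging $C'$ covers the initial rounds in which $\tau>1$.

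Let $k_0\ge1$ be the first round with $r\le\delta/(2C')$. The failure probabilities from this round onward sum to at most $\delta$. Its cell side is at least $(\delta/2C')^2$, so the rounds through $k_0$ cost at most $C\delta^{-2n}$. Outside the failure event, each later round costs at most $(6m\nu)^n$, and round $k\ge k_0$ reports length at most $2^{-2^k}$. This proves the bound. The enclosures are always valid by Lemma 2. ∎

### A.6 Proof of Theorem 2

Constants here depend only on $n,H,\psi$. Let $t\ge1$, to be chosen below, and set

$$M=(4+C_0)Lt,\qquad \eta_k=Mr_k^H.$$

Let $d$ be the least integer with $2^{dH}\ge mtM/\sigma$. Then $d\ge2$.

For $k\ge2d$, put $\theta=4\eta_k$, $\rho_1=r_{k-d}$ and $\rho_2=r_{k-2d}\ge4\rho_1$. For $p,q\in P_k$, let $E_{p,q}$ be the event that:

- $p\in U(\theta)$ and $u(q)\le u(p)+\theta$;
- $|s(y)-s(p)|\le M\rho_1^H$ on $\Omega\cap B(p,4\rho_1)$;
- $|\xi_{p,k-d}|$, $|\xi_{q,k-d}|$ and $|\xi_{p,k-2d}|$ are at most $t$.

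**Lemma 5 (Isolation of pairs).** $\sum_{p,q\in P_k}\Pr(E_{p,q})\le C2^{3nd}$.

*Proof.* We first make three definitions for an arbitrary realization, breaking ties in a fixed order.

- A point $p\in P_k$ is *safe* if every $y\in\Omega$ with $u(y)\le u(p)+4\theta$ lies in $B(p,4\rho_1)$.
- The *leader* is the safe point with the largest $v_{4\theta}$, if one exists.
- The *runner-up of $p$* minimizes $T(\cdot\mid u(p))$ over $P_k\setminus B(p,4\rho_1)$, if that set is nonempty.

Let $E'_{p,q}$ be the event that $p$ is within $5\rho_2$ of the leader, and that $q$ is within $4\rho_1$ of either $p$ or its runner-up. In each realization, at most $C2^{2nd}2^{nd}$ of these events occur. It suffices to prove $\Pr(E_{p,q})\le C\Pr(E'_{p,q})$.

Fix $p,q$ and apply the deterministic shift

$$u'=u-9\theta\varphi_{p,k-d}-3\theta\varphi_{q,k-d},\qquad s'=s+6M\rho_1^H\varphi_{p,k-2d}.$$

Its white-noise shift $w$ is a sum of fewer than $2m$ normalized box indicators, each with coefficient at most $36/(\kappa mt)$ in absolute value. Hence $\|w\|_2\le C$, and $|W(w)|\le C$ on $E_{p,q}$. By (4), it remains to show that the shift maps $E_{p,q}$ into $E'_{p,q}$. Primes on $T$ and $v$ refer to the shifted objectives.

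*The point $p$ becomes safe.* For $y\notin B(p,4\rho_1)$, the inequality $G(p)\le\theta$ gives

$$T'(y\mid u'(p))\ge-\theta-3\theta+9\theta>4\theta.$$

The bump added to $s$ has full height on $B(p,4\rho_1)$. Therefore

$$v'_{4\theta}(p)\ge s(p)+5M\rho_1^H>V(\theta).$$

*No distant point can lead.* Let $x\in P_k$ be safe after the shift, with $|x-p|>5\rho_2$. If $u(y)\le u(x)+\theta$, then

$$u'(y)\le u(y)\le u'(x)+4\theta.$$

Safety places $y$ in $B(x,4\rho_1)$, where $s'=s$. Thus $v'_{4\theta}(x)\le v_\theta(x)\le V(\theta)$. The leader is therefore within $5\rho_2$ of $p$.

*The runner-up is near $q$.* Suppose $|q-p|>4\rho_1$, and write $u'(p)=u(p)-\Delta$. Then $T'(q\mid u'(p))\le\Delta-2\theta$. Every point outside $B(p,4\rho_1)\cup B(q,4\rho_1)$ has $T'\ge\Delta-\theta$. So the runner-up lies in $B(q,4\rho_1)$. ∎

Run rounds $0,\dots,K$, aborting if a budget $N$ would be exceeded. We choose $K$, $N$ and $t$ in turn.

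**Accuracy.** With probability at least $1-\delta/4$, the $H/2$-Hölder constant of $s$ is at most $CL/\delta$. The right side of (7) is then at most $\varepsilon/2$ for a fixed dyadic $\rho$ with $\log(1/\rho)\le C\Lambda$. Choose $K=\lceil C(\Lambda+\log t)\rceil$ so large that $\theta=4\eta_K\le\varepsilon/2$ and the exceptional probability in Lemma 3 is at most $\delta/4$. Then $S(\theta)-V(\theta)+\theta\le\varepsilon$ with probability at least $1-\delta/2$.

**Valid surrogates.** Call a cell of level $l\le K$ *touched* if the run evaluates a point within $6r_l$ of it. Whether this happens is determined by the values of $f$ outside that neighborhood, because the run sees only those values before its first visit. Touching $Q$ is therefore independent of $Y_Q$.

At most $C(K+1)N$ cells are touched. Let $E$ be the event that all of them have $Y_Q\le t$. Then

$$\Pr(E^c)\le\sum_Q\Pr(Q\text{ touched})\Pr(Y_Q>t)\le Cm(K+1)Ne^{-ct^2}. \tag{8}$$

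On $E$, (6) gives $|f(y)-f(p)|\le Mr_l^H$ for every evaluated $p$, every $l\le K$ and every $y\in\Omega\cap B(p,4r_l)$. In particular, Lemma 2 applies to all completed rounds.

**Budget.** The sets $U$ and $A$ are unions of cells intersected with $\Omega$. On $E$, after a completed round $k\ge2d$, each representative $q\in A\cap P_k$ has a representative $p\in U\cap P_k$ for which $E_{p,q}$ occurs. Earlier rounds have at most $2^{2nd}$ cells. Each retained cell causes at most $2^n$ evaluations in the next round. By Lemma 5 and Markov's inequality, the choice

$$N=\big\lceil C\delta^{-1}(K+1)(mt^2L/\sigma)^{3n/H}\big\rceil$$

makes the probability that $E$ holds and the run aborts at most $\delta/4$.

Finally, put $X=mL\Lambda/(\sigma\delta)$. The factor $m(K+1)N/\delta$ is bounded by a polynomial in $X$ and $t$. Taking $t=C\sqrt{\log X}$ makes (8) at most $\delta/4$. Then $K\le C\Lambda$, the budget has the stated size, and the failure probabilities sum to at most $\delta$. ∎

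### A.7 Proof of Proposition 1

Both parts use the same observation. Suppose a base problem has $R$ alternatives that differ from it on disjoint slabs, and no output is correct for both the base and an alternative. Use the same perturbation and random seed for all of them. With budget at most $R/4$, some slab is missed with probability at least $3/4$ on the base problem. The success probabilities on the base and that alternative then sum to at most $5/4$, a contradiction.

(a) Take $g=(0,\dots,0,Lx_1)$, for which $z_m^{nad}=0$. Subtract from $g_1$ a small smooth bump supported in a slab of $\{x_1\ge1/2\}$. Then $z_m^{nad}\ge L/2$. Any number of slabs is possible.

(b) Take $g_1=\frac L{4n}\|x\|_2^2$ and $g_j=\frac L{4n}\|x-\mathbf1\|_2^2$ for $j\ge2$. For small $\sigma/L$, both $f_1$ and $f_2$ are strongly convex, with minimizers within $1/4$ of $0$ and $\mathbf1$. The minimizers of their convex combinations form a continuous curve of weakly Pareto-optimal points. It crosses $\{1/4\le x_1\le3/4\}$.

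Divide this region into $R=\lfloor c(L/\varepsilon)^{1/\nu}\rfloor$ slabs. In one slab, subtract from every objective a smooth bump in $x_1$ of height $3\varepsilon$. The derivative bounds still hold. Let $z$ be the base objective vector at a point of the curve where the bump has full height. Then $d_{PF}(z)$ changes from zero to at most $-3\varepsilon$, so no output serves both problems. ∎

### A.8 Proof of Theorem 3

Constants here may depend on all model parameters. Let $J=\lfloor\log_2(1/\varepsilon)/(2n+2)\rfloor$, so that $\varepsilon r_J^{-n-H}\to0$. Take $P_J$ to be the centers of the level-$J$ cells, and let $N$ be the algorithm's budget.

**Lemma 6.** *With probability tending to one, $\sum_{l\le J}\omega_l(x)^2\le C_1J$ for every $x\in P_J$.*

*Proof.* By (6), the seminorm $(\sum_{l\le J}\omega_l(x)^2)^{1/2}$ has mean at most $C\sqrt J$. Let $w_j$ be the part of a shift $w$ in layer $j$. By Cauchy–Schwarz, it changes $Z^j$ by at most $Cr_j^H\|w_j\|_2$ and its gradient by at most $Cr_j^{H-1}\|w_j\|_2$. Thus $\omega_l(x)$ changes by at most

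$$C\sum_j2^{-\min(H,1-H)|j-l|}\|w_j\|_2.$$

Young's inequality bounds the change of the seminorm by $C\|w\|_2$. Concentration and a union bound over $2^{nJ}$ points finish the proof. ∎

Call this event $\mathcal R$. On it, $f$ varies by at most $\zeta=C\sqrt J\,r_J^H$ on each $\Omega\cap B(x,4r_J)$ with $x\in P_J$.

For $x\in P_J$ and $5\le l\le J$, choose $y_l=x\pm16r_le_1$ in the cube. The balls $B(y_l,4r_l)$ are disjoint and exclude $x$. For a nonempty set $I$ of objectives and a set $F$ of levels, let $D(x,F,I)$ be the event that:

- $\sum_{l\in F}r_l^{-2H}|Z_I(y_l)-Z_I(x)|^2\le16C_1J$;
- no $l\in F$ has $f_I(y_l)<f_I(x)-r_l^H$.

The first condition holds on $\mathcal R$, because $y_l\in B(x,4r_{l-2})$.

**Lemma 7.** *Suppose $|F|\ge J/4$. Conditionally on all noise orthogonal to the $I$-components of $(\xi_{y_l,l})_{l\in F}$, the event $D(x,F,I)$ has probability at most $2e^{-c_1J}$.*

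*Proof.* By (5), the normalized increments are $\kappa\xi_l+d_l$, with fixed $d_l$ and independent standard Gaussian vectors $\xi_l$. Except with probability $e^{-J}$, we have $\sum_l|\xi_l|^2\le CJ$. The first condition is then impossible unless $\sum_l|d_l|^2\le CJ$. In that case, at least half of the levels have $|d_l|\le C$. Since $|g(y_l)-g(x)|\le16Lr_l^H$, each such level independently violates the second condition with probability at least $c$. ∎

**Unvisited cells.** Call the cell $Q$ with center $x\in P_J$ *visited* if the algorithm evaluates a point in $B(x,4r_J)$. Changing $\xi_{x,J}$ does not affect whether $Q$ is visited. If it is unvisited, the output is unaffected too. For outputs $\hat z$ and $Y$ in parts (a) and (b), respectively, put

$$\Delta_Q=\sup\{s(y):y\in Q,\ G(y)=0\}-\hat z,\qquad \Delta_Q=\sup_{y\in Q}d_Y(f(y)).$$

For an unvisited cell, adding $b\varphi_{x,J}$ to $s$ changes the first quantity by $b$. Adding it to all objectives changes the second by $-b$. By (5), in either case,

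$$\Pr(\text{some unvisited }Q\text{ has }|\Delta_Q|\le\varepsilon)\le C\varepsilon r_J^{-n-H}\to0. \tag{9}$$

**Part (a).** Almost surely $z_m^{nad}=S(0)$. By (9), apart from an event of vanishing probability, success requires visiting a cell that contains a point with $G=0$.

Let $x$ be its center. Let $F$ consist of the levels $5\le l\le J/2$ whose balls $B(y_l,4r_l)$ contain no evaluation. If $N\le J/8$, then $|F|\ge J/4$ for large $J$. On $\mathcal R$, we have $r_l^H>\zeta$ for these levels, so $D(x,F,\{1,\dots,m-1\})$ occurs.

For fixed $x$ and $F$, the event that the cell is visited and produces this set $F$ does not depend on $(\xi_{y_l,l})_{l\in F}$. At most $CN$ cells are visited. Summing Lemma 7 over $x$ and $F$ therefore gives at most $CNe^{-c_1J}\to0$. This proves (a).

**Part (b).** On success, every cell meeting $PS$ has $|\Delta_Q|\le\varepsilon$. By (9), we may assume all these cells are visited and $\mathcal R$ holds. The set $\mathcal E$ of evaluated points then satisfies

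$$\text{for every }y\in\Omega,\text{ some }e\in\mathcal E\text{ has }f(e)\le f(y)+\zeta. \tag{10}$$

We show that a small such set forces one point to nearly minimize both $f_1$ and $f_2$ locally at most scales, which is unlikely.

Fix a large perfect square $\ell$. Constants denoted by $C$ do not depend on it. Put

$$K=\lfloor(J-\sqrt J)/\ell\rfloor,\qquad \lambda_b=r_{b\ell}^H,\qquad R_b=r_{(b-1)\ell+\sqrt\ell}.$$

For large $\ell$ and then large $J$, we have $\lambda_{b-1}\ge6\lambda_b$ and $\lambda_K\ge\zeta$. Suppose $\log_2N\le K/\sqrt\ell$, and write $h=(f_1,f_2)$.

*Step 1: finding the point.* We construct $z_0\ge\cdots\ge z_K$ in $\mathbb R^2$ such that, for each $b$, some $y$ has $h(y)\le z_b-\lambda_b$. By (10), each set $\{e\in\mathcal E:h(e)\le z_b\}$ is then nonempty. Start with $z_0=h(0)+\lambda_0$.

Given $z_{b-1}$, let $\Omega_b=\{y:h(y)\le z_{b-1}-\lambda_b\}$. Let $a_b$ be the componentwise minimum of $h$ on $\Omega_b$. Then $a_b\le z_{b-1}-\lambda_{b-1}$.

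- If some $y\in\Omega$ has $h(y)\le a_b+\lambda_b$, call $b$ *sharp* and set $z_b=a_b+2\lambda_b$.
- Otherwise, let $y^j$ minimize $h_j$ on $\Omega_b$ for $j=1,2$. No point of $h(\Omega)$ lies below both $h(y^1)+\lambda_b$ and $h(y^2)+\lambda_b$. Choose as $z_b$ the one with fewer evaluated points below it.

Each index that is not sharp at least halves that count. There are thus at most $K/\sqrt\ell$ such indices.

Choose a point with $h\le z_K-\lambda_K$, and let $x$ be its cell center. Then $h(x)\le z_K$. For sharp $b$, any $y\in\Omega$ with $h(y)\le h(x)+\lambda_{b-1}/2$ lies in $\Omega_b$. Hence $h(y)\ge a_b\ge h(x)-2\lambda_b$.

This applies throughout $\Omega\cap B(x,R_b)$ unless $\omega_{(b-1)\ell+\sqrt\ell}(x)\ge c2^{H\sqrt\ell}$. On $\mathcal R$, there are at most $CJ2^{-2H\sqrt\ell}\le K/\sqrt\ell$ such exceptions. We obtain a set $\mathcal B$ of at least $(1-2/\sqrt\ell)K$ indices for which, for both $j=1,2$, the following event occurs:

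$$M_j(x,\mathcal B):\qquad f_j(y)\ge f_j(x)-2\lambda_b\quad\text{for all }b\in\mathcal B,\ y\in\Omega\cap B(x,R_b).$$

*Step 2: the first objective.* Fix $x$ and $\mathcal B$. Subtract $\sum_{b\in\mathcal B}3\lambda_b\varphi_{x,b\ell}$ from $f_1$. This shift has norm $\|w\|_2\le C\sqrt K$. It maps $M_1(x,\mathcal B)$ into the event

$$f_1(y)>f_1(x)\quad\text{whenever }b\in\mathcal B,\ y\in\Omega,\ 4r_{b\ell}<|y-x|\le R_b. \tag{11}$$

Two points satisfying (11) in the same realization cannot have their distance in any of these intervals. For $b\in\mathcal B$, such points within one cell of side $R_b$ therefore occupy at most $6^n$ cells of level $b\ell$. The remaining levels number at most $3K\sqrt\ell+\sqrt J+\ell$. Thus at most

$$6^{nK}2^{n(3K\sqrt\ell+\sqrt J+\ell)}\le e^{CJ/\sqrt\ell}$$

points of $P_J$ satisfy (11).

Apply (4) with $a=2\sqrt{nJ}\,\|w\|_2\le CJ/\sqrt\ell$. The excluded event has probability at most $e^{-2nJ}$. Summing over $x$ gives

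$$\sum_{x\in P_J}\Pr(M_1(x,\mathcal B))\le e^{CJ/\sqrt\ell}. \tag{12}$$

*Step 3: the second objective.* Let $F$ contain the levels

$$(b-1)\ell+\sqrt\ell+4\le l\le b\ell-\lceil1/H\rceil,\qquad b\in\mathcal B.$$

For large $\ell$ and $J$, we have $|F|\ge J/4$. These levels satisfy $16r_l\le R_b$ and $r_l^H\ge2\lambda_b$. Hence $\mathcal R\cap M_2(x,\mathcal B)$ implies $D(x,F,\{2\})$, an event independent of $f_1$.

By Lemma 7, (12) and a union bound over $\mathcal B$, the probability that $\mathcal R$ and the conclusion of Step 1 both hold is at most

$$2^{K+1}e^{CJ/\sqrt\ell-c_1J}.$$

This tends to zero when the fixed $\ell$ is large enough. Finally, $2^{K/\sqrt\ell}\ge\varepsilon^{-c}$ for some $c>0$ and all small $\varepsilon$, which proves (b). ∎
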